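# Implicit Bias of Adam with a Constant Stepsize on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly separable data, Adam is known to maximize the $\ell_\infty$-margin when its stepsize decays to zero. With a constant stepsize its iterates can oscillate forever, and that theory no longer applies. This paper determines the convergence rate and implicit bias of full-batch Adam with a constant stepsize $\eta$, under the logistic and exponential losses. We prove that both are governed by an explicit *effective stepsize* $s\asymp\min\{\eta,(1-\beta_2)/\gamma\}$, where $\gamma$ is the maximum $\ell_\infty$-margin. The risk decays exponentially with exponent $\gamma s\pm O(s^2)$, and the normalized margin eventually comes within $O(s)$ of $\gamma$. This holds for stepsizes up to order $\sqrt{1-\beta_2}$, including a range where Adam is far from sign descent. Under the exponential loss, we show that neither the margin error nor the order $\sqrt{1-\beta_2}$ can be improved. As a corollary, Adam attains margin error $O(T^{-1/2})$ in $T$ steps, improving the known $\tilde O(T^{-1/3})$.

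## 1 Introduction

*Adam* (Kingma and Ba, 2015) is a standard optimizer for training large models. Its *implicit bias* is understood when the stepsize vanishes, through the following result.

**Theorem** (Zhang et al., 2024, simplified version). *Run full-batch Adam without a stability constant on separable data in $\mathbb R^d$. Suppose that the stepsizes $\eta_t$ vary slowly, decrease to zero, and have an infinite sum. Then the normalized $\ell_\infty$-margin at time $T$ differs from its maximum by*
$$O\Big(\big(1+d\textstyle\sum_{t<T}\eta_t^{3/2}\big)\Big/\sum_{t<T}\eta_t\Big).$$

When the stepsize is tiny, the gradient barely changes over the memory of the two moving averages. Adam then acts like sign descent, which is steepest descent in the $\ell_\infty$-norm.

In practice, the stepsize is often held fixed for most of training. Adam is then observed to oscillate at the *edge of stability* (EoS) (Cohen et al., 2021, 2022). For gradient descent (GD) on logistic regression, Wu et al. (2023) proved that oscillation does not affect the limiting direction: the growing margin acts as a decaying stepsize scheduler for the oscillating part of the iterate. Adam, however, divides by the size of its recent gradients, which appears to cancel exactly this decay. We therefore ask:

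> *Does Adam still maximize the margin when its stepsize never decays, and what does the oscillation cost?*

**Contributions.** We show that the growing margin still controls the stepsize. The second-moment estimate can shrink by at most a factor $\beta_2$ per step. The faster the margin grows, the further this estimate lags behind the gradient, and the shorter the steps become in every coordinate. The two effects balance at an effective stepsize $s\asymp\min\{\eta,(1-\beta_2)/\gamma\}$. We prove that the iterates grow at speed about $s$, that the risk decays with exponent about $\gamma s$, and that the margin error at time $T$ is $O(s+1/(\eta T))$.

We also obtain the following.

1. A margin error of order $s$ does occur, along a trajectory that oscillates forever.
2. Under the exponential loss, Adam can diverge once $\eta$ exceeds a constant multiple of $\sqrt{1-\beta_2}$. Its direction then converges to the *opposite* of the max-margin direction.
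3. Our analysis does not approximate Adam by sign descent. It uses an energy that couples the risk with the second-moment estimate. As in Wu et al. (2023), the growing margin controls the effective stepsize.

## 2 Related Works

**Implicit bias.** Soudry et al. (2018) and Ji and Telgarsky (2019) established the $\ell_2$-margin bias of GD. Gunasekar et al. (2018) treated steepest descent in other norms. Wang et al. (2022) showed that Adam with a positive stability constant and a small stepsize has the bias of GD, because that constant eventually dominates the denominator.

The closest work is Zhang et al. (2024), who remove the stability constant and obtain the theorem above. We study the same iteration, and there are three differences. First, their stepsize tends to zero, while ours is constant. Second, formally inserting a constant stepsize in their bound gives an error of order $\sqrt\eta$, whereas ours is of order $\min\{\eta,(1-\beta_2)/\gamma\}$ and has a matching example. Third, they compare $\sqrt{v_t}$ with the current gradient, and these are far apart in part of our range.

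Later work covers multiclass and spectral methods (Fan et al., 2025), per-sample Adam (Baek et al., 2025), and mini-batch steepest descent (Li et al., 2026). To our knowledge, no earlier result gives a sharp margin bound for Adam with a constant stepsize.

**Edge of stability.** Our question is motivated by Wu et al. (2023), who analyze GD with any constant stepsize by separating a growing component from an oscillating one. Wu et al. (2024) and Crawshaw and Liu (2026) bound the time after which such GD becomes stable. That route is unavailable here, since the oscillation of Adam need not end. Cohen et al. (2025) model the time-averaged dynamics of adaptive methods at the EoS, with derivations that they validate empirically.

**Analysis of adaptive methods.** Telescoping the square root or the logarithm of the second moment is standard (Duchi et al., 2011; Défossez et al., 2022). Xie and Li (2024) use the logarithm to bound the average update of Adam. Our Lemma A.7 refines their argument for exponentially decaying gradients. Our stepsize restriction is analogous to one for AdaGrad under relaxed smoothness (Wang et al., 2023). Our divergence example borrows the period-three gradient pattern that Reddi et al. (2018) used in online learning.

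## 3 Preliminaries

Let $(x_i,y_i)_{i=1}^n$ be data in $\mathbb R^d\times\{\pm1\}$, and write $z_i=y_ix_i$.

**Assumption 1** (Linear separability). Some $w$ satisfies $\langle z_i,w\rangle>0$ for all $i$.

The risk is $L(w)=\sum_i\ell(\langle z_i,w\rangle)$, where $\ell(x)=e^{-x}$ or $\ell(x)=\log(1+e^{-x})$. Fix $\beta_1,\beta_2\in[0,1)$ and put $\delta=1-\beta_2$. With $g_t=\nabla L(w_t)$ and coordinatewise operations, the iterates for $t\ge0$ are
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+\delta g_t^2,\qquad w_{t+1}=w_t-\eta\,\frac{m_t}{\sqrt{v_t}}.\tag{Adam}$$
As in Zhang et al. (2024), there is no stability constant and no bias correction.

**Assumption 2** (Regularity conditions).

- (A) There are $b_j>0$ with $\sum_jb_j=1$ and $|z_{i,j}|\le b_j$ for all $i,j$.
- (B) $\beta_2\ge\beta_*:=\max\{3/4,\sqrt{\beta_1}\}$.
- (C) The initial state $(w_0,m_{-1},v_{-1})$ satisfies $\delta m_{-1}^2\le v_{-1}$ and $v_0>0$ in every coordinate.

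Part (A) holds after rescaling the data. Part (B) covers the usual choices $(\beta_1,\beta_2)=(0.9,0.999)$ and $(0.9,0.95)$. Part (C) holds for $m_{-1}=v_{-1}=0$ whenever $g_0$ has no zero entry. It also allows *warm starts*, with buffers inherited from an earlier run.

**Definition 1** (Margins). The normalized margin and the maximum margin are
$$\gamma(w)=\min_i\frac{\langle z_i,w\rangle}{\|w\|_\infty},\qquad \gamma=\max_{w\ne0}\gamma(w)\in(0,1].$$

**Definition 2** (Effective stepsize). Let $s$ be the solution of
$$s^2=\frac{\eta^2}{\delta}\Big(1-\frac{\beta_2}{(1-\gamma s)^2}\Big),\qquad 0<\gamma s<1-\sqrt{\beta_2}.\tag{1}$$

**Lemma 3.1** (Size of the effective stepsize). *The solution exists, is unique, and satisfies*
$$\tfrac14\min\{\eta,\delta/\gamma\}\le s\le\min\{\eta,\delta/\gamma\}.$$

*Proof.* On the given interval, the right side of (1) decreases from $\eta^2$ to $0$, while the left side increases from $0$. This gives existence, uniqueness and the upper bound. If $\gamma s<\delta/4$, then $(1-\gamma s)^2-\beta_2\ge\delta/2$, so $s^2\ge\eta^2/2$. ∎

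### 3.1 Coordinate Decomposition

Let $G(w)=\sum_i|\ell'(\langle z_i,w\rangle)|$. Both losses satisfy $\ell''\le|\ell'|$. Also, $\langle z_i,u\rangle^2\le\sum_jb_ju_j^2$ for every $u$. Hence $\nabla^2L(w)\preceq G(w)\operatorname{diag}(b)$. Comparing this curvature bound with the coordinatewise stepsize $\eta/\sqrt{v_{t,j}}$ leads to the following split.

**Definition 3** (Stable and unstable coordinates). Coordinate $j$ is *stable* at time $t$ if $\sqrt{v_{t,j}}\ge\eta b_jG(w_t)$. Otherwise it is *unstable*.

**Comparison to Wu et al. (2023).** They split the space once, into the max-margin direction and its orthogonal complement. They bound the second component, and then show that the first sets its stepsize. Adam is not rotation equivariant, so our split is by coordinates and varies in time. Both analyses bound the harm done by the oscillating part, then let the growth of the margin determine the step length. For GD the resulting stepsize decays like $1/t$. For Adam it settles at $s$.

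## 4 Main Results

Let $\kappa=1$ for the exponential loss and $\kappa=n+1$ for the logistic loss. The proofs are in Appendices A and B.

**Theorem 4.1** (The implicit bias of Adam with a constant stepsize). *There are $c,C>0$, depending only on $\beta_1$, with the following property. Suppose that Assumptions 1 and 2 hold and that*
$$0<\eta\le c\,\min\Big\{\sqrt{(1-\beta_2)/\kappa},\ \gamma/\kappa\Big\}.\tag{2}$$
*Then there is $C_0$, depending on the data, the loss, $\beta_1$, $\beta_2$ and the initial state, but not on $\eta$ or $T$, such that:*

- *(A) The risk satisfies $\ \big|\log L(w_T)+\gamma sT\big|\le Cs^2T+C_0$ for $T\ge1$.*
- *(B) The iterates satisfy $\ \big|\|w_T\|_\infty-sT\big|\le Cs^2T/\gamma+C_0$ for $T\ge1$.*
- *(C) In every coordinate $j$, for $T\ge1$,*
$$\frac1T\sum_{t<T}(w_{t+1,j}-w_{t,j})^2\le s^2\Big(1+\frac{Cs}{\gamma}+\frac{C_0}{\eta T}\Big).$$
- *(D) For $T\ge C_0/\eta$, the normalized margin satisfies*
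$$\gamma-\gamma(w_T)\le Cs+\frac{C_0}{\eta T}.$$

**Risk minimization.** Part (A) determines the exponent of convergence up to a relative error $O(s/\gamma)$. For $\eta\ll\delta/\gamma$, the exponent is about $\gamma\eta$, as for sign descent. For $\eta\gg\delta/\gamma$, it saturates near $\frac12\log(1/\beta_2)$, whatever the stepsize and the margin.

**Margin maximization without sign descent.** Fix the data and let $\beta_2$ be close to $1$. Then (2) allows the range $\delta\ll\eta\lesssim\sqrt\delta$. There, part (C) shows that $|m_t|/\sqrt{v_t}$ is typically much smaller than $1$, so the update is far from a sign vector. Part (D) still gives a limiting margin error $O(\delta/\gamma)$, uniformly in $\eta$.

**Comparison to Zhang et al. (2024).** Among the schedules $\eta_t\asymp t^{-a}$, their best margin rate is $\tilde O(T^{-1/3})$. Since $C_0$ does not depend on $\eta$, we may take $\eta=T^{-1/2}$ for a large horizon $T$. Part (D) then gives
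$$\gamma-\gamma(w_T)=O(T^{-1/2}).$$

**The cost of oscillation.** For GD, the limiting direction does not depend on the stepsize. For Adam, the term $Cs$ cannot be removed.

**Theorem 4.2** (A matching loss of margin). *Consider the exponential loss. Let $\gamma\in(0,1/2]$, and let Assumption 2(B) and (2) hold. There are two samples in $\mathbb R^3$ with maximum margin $\gamma$, and a warm start, that satisfy Assumptions 1 and 2 and give*
$$\lim_{t\to\infty}\gamma(w_t)\le\gamma-c's.$$
*Here $c'>0$ depends only on $\beta_1$.*

**Larger stepsizes.** For the exponential loss, the restriction $\eta\lesssim\gamma$ only excludes a range where the bound $Cs$ is already of order $\gamma$. The restriction $\eta\lesssim\sqrt{1-\beta_2}$ is needed even for convergence.

**Theorem 4.3** (Divergence beyond the threshold). *Consider the exponential loss on*
$$z_1=\tfrac1{12}(4,-1,-1),\qquad z_2=\tfrac1{12}(-1,4,-1),\qquad z_3=\tfrac1{12}(-1,-1,4).$$
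*The maximum margin is $1/6$, attained at $\mathbf 1=(1,1,1)$. Let Assumption 2(B) hold. There is an absolute constant $\xi_0$ such that, if $\eta\ge\xi_0\sqrt{1-\beta_2}/(1-\beta_1)$, then some warm start satisfying Assumption 2(C) gives:*

- *(A) $L(w_t)=q^tL(w_0)$ for some $q>1$.*
- *(B) $w_t/\|w_t\|_\infty\to-\mathbf 1$.*

Theorems 4.2 and 4.3 show that Theorem 4.1 is sharp for the exponential loss, over the initial states it covers. We do not prove these two lower bounds for zero initial buffers or for the logistic loss. We also do not claim that the factor $\kappa$ is necessary. It is used only for the phase in which the logistic risk is large.

## 5 Techniques Overview

This section sketches the proof of Theorem 4.1 for $\beta_1=0$ and the exponential loss. Write $L_t=L(w_t)$, $a_t=\sqrt{v_t}$, $A_t=\|a_t\|_1$ and $\zeta=\eta/\sqrt\delta$. The step is $p_t=\eta g_t/a_t$.

**Step 1: the margin sets the step length.** The update of $v_t$ says that
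$$p_{t,j}^2=\zeta^2\big(1-\beta_2a_{t-1,j}^2/a_{t,j}^2\big).$$
Suppose the gradients shrink by a factor $\rho$ per step. Then the mean squared step is at most about $\zeta^2(1-\beta_2/\rho^2)$, whether or not the coordinate oscillates. Moving at speed $s$ along a max-margin direction gives $\rho\approx1-\gamma s$. Equating the two speeds yields (1).

**Step 2: a modified descent lemma.** We have $L_{t+1}\le L_t-\langle g_t,p_t\rangle+\text{error}$. A stable coordinate contributes about $b_jL_tp_{t,j}^2$ to the error. An unstable one contributes only about $(a_{t,j}/\eta)p_{t,j}^2$, because a large change in its gradient would be recorded in $a_{t+1,j}$.

**Step 3: an energy that contracts.** A single step may make almost no progress. However, $A_t$ then falls unusually fast. A trigonometric identity makes this tradeoff precise: for a suitable $\lambda$, the energy $E_t=L_t+\lambda A_{t-1}$ satisfies $E_{t+1}\le(1-\gamma s)E_t+\text{error}$.

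**Step 4: the oscillation is bounded.** Whenever a coordinate raises the risk, it also raises its own $a_{t,j}$, and so moves toward stability. If $\zeta$ is small, an episode of oscillation can therefore inflate the risk by only a constant factor relative to its trend. For $\eta>\delta/\gamma$, this gives $L_t/E_t\lesssim\delta^2/(\eta\gamma)^2$.

**Step 5: the margin.** By Steps 1 and 4, the relative errors in Step 3 average to $O(s^2\min\{1,\delta^2/(\eta\gamma)^2\})$. This fixes the decay of the risk and of $v_t$. The first bounds the unnormalized margin from below. The second bounds $\|w_T\|_\infty$ from above, through Step 1.

## 6 Conclusion

We studied Adam with a constant stepsize on linearly separable data. The growth of the margin limits its effective stepsize to order $\min\{\eta,(1-\beta_2)/\gamma\}$. This quantity determines the speed of the iterates, the decay of the risk, and the worst-case loss of $\ell_\infty$-margin. The description holds for stepsizes up to order $\sqrt{1-\beta_2}$, beyond which divergence is possible. Bias correction, a positive stability constant, and mini-batches are not covered.

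## A The Behaviors of Constant-Stepsize Adam

### A.1 Notation and Basic Bounds

This appendix works under the hypotheses of Theorem 4.1. The constants $C$ and $C_0$ have the dependencies stated there and may change from line to line. They do not depend on $c$, which we decrease finitely many times. Put
$$\zeta=\eta/\sqrt\delta,\qquad\rho=1-\gamma s,\qquad\theta=\beta_*^{3/4}.$$
By (2), $\kappa\zeta^2\le c^2$ and $\kappa s\le c\gamma$. We take $c$ small enough that $e^\zeta\le\beta_*^{-1/8}$. In particular $e^\zeta<2$ and $\eta<1$, so Lemma 3.1 gives $s\ge\delta\eta/4$.

Write $L_t=L(w_t)$, $G_t=G(w_t)$, $a_t=\sqrt{v_t}$ and $A_t=\|a_t\|_1$. Define
$$u_t=\eta m_t/a_t,\qquad p_t=\eta g_t/a_t,\qquad P_t=\langle g_t,p_t\rangle=\sum_j\frac{a_{t,j}}\eta\,p_{t,j}^2 .$$
We omit the index $j$ when working in a single coordinate.

Let $\chi=0$ for the exponential loss and $\chi=1$ for the logistic loss, so that $\kappa=1+\chi n$. The logistic loss has $|\ell'|=1-e^{-\ell}$. Thus, for both losses,
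$$\frac{L_t}{1+\chi L_t}\le G_t\le L_t,\qquad\chi G_t\le\chi n,\qquad\|g_t\|_1\ge\gamma G_t.\tag{3}$$
The last bound follows by pairing $-g_t$ with a max-margin vector of unit $\ell_\infty$-norm.

Convexity gives $m_t^2\le\beta_1m_{t-1}^2+(1-\beta_1)g_t^2$. Since $\beta_1\le\beta_2$, induction gives $\delta m_t^2\le v_t$. Therefore, in each coordinate,
$$|u_t|\le\zeta,\qquad p_t^2=\zeta^2\big(1-\beta_2a_{t-1}^2/a_t^2\big)\le\zeta^2.\tag{4}$$
Each $\langle z_i,w_t\rangle$ thus changes by at most $\zeta$ per step. Since $\ell''\le|\ell'|\le\ell$, we get
$$\frac{L_{t+1}}{L_t},\ \frac{G_{t+1}}{G_t}\in[e^{-\zeta},e^\zeta],\qquad|g_{t+1,j}-g_{t,j}|\le2\zeta b_j\min\{G_t,G_{t+1}\}.\tag{5}$$

We measure errors by
$$h_{t,j}=\min\{a_{t,j}/\eta,\ b_jG_t\},\qquad W_t=\sum_jh_{t,j}p_{t,j}^2,\qquad Y_t=\frac1{G_t}\max_j\frac{(g_{t,j}-m_{t,j})^2}{b_j^2},$$
$$Z_t=\theta^t(G_0+Y_0)+\sum_{k=0}^{t+1}\theta^{t-k}W_k.$$
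Here $h_{t,j}=b_jG_t$ in stable coordinates and $h_{t,j}=a_{t,j}/\eta$ in unstable ones. Note that $W_t\le Z_t$, $W_{t+1}\le Z_t$ and $\theta Z_{t-1}\le Z_t$.

### A.2 A Contracting Energy

**Lemma A.1** (Descent up to oscillation). *For $t\ge0$, we have $L_{t+1}\le L_t-P_t+CZ_t$.*

*Proof.* Let $Q_t=\langle g_t-g_{t+1},u_t\rangle$. Convexity of $L$ and the identity $\langle g_t,u_t\rangle=\langle m_t,p_t\rangle$ give
$$L_{t+1}\le L_t-\langle g_{t+1},u_t\rangle=L_t-P_t+Q_t+\langle g_t-m_t,p_t\rangle.$$
We bound the last two terms.

**Step 1: the weighted step.** Let $N_t=\sum_jh_{t,j}u_{t,j}^2$. By (5) and $v_t\ge\beta_2v_{t-1}$,
$$h_t/v_t\le(e^\zeta/\beta_2)\,h_{t-1}/v_{t-1}.$$
Also $m_t^2\le\beta_1m_{t-1}^2+g_t^2$ and $\beta_1e^\zeta/\beta_2\le\theta$. Hence $N_t\le\theta N_{t-1}+W_t$. Since $N_0\le G_0$, we obtain $N_t\le Z_t$.

**Step 2: the curvature term.** Let $H$ be the average Hessian on the segment from $w_t$ to $w_{t+1}$. Then $g_t-g_{t+1}=Hu_t$, $Q_t=u_t^\top Hu_t$ and $H_{jj}\le2b_j^2G_t$. By Cauchy–Schwarz,
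$$|g_{t,j}-g_{t+1,j}|\le b_j\sqrt{2G_tQ_t}.\tag{6}$$
In a stable coordinate, this gives $|g_t-g_{t+1}||u_t|\le b_jQ_t/2+h_tu_t^2$.

In an unstable coordinate, $|g_t||u_t|=h_t|p_t||u_t|\le h_t(p_t^2+u_t^2)/2$. Moreover, (5) and $\sqrt\delta|g_t|\le a_t$ give
$$a_{t+1}\le a_t+\sqrt\delta|g_{t+1}|\le2a_t+2\eta b_jG_t\le8\eta b_jG_{t+1}.$$
Thus $a_{t+1}/\eta\le8h_{t+1}$. Now consider $|g_{t+1}||u_t|=(a_{t+1}/\eta)|p_{t+1}||u_t|$.

- If $a_{t+1}\le2a_t$, it is at most $4h_{t+1}p_{t+1}^2+h_tu_t^2$.
- Otherwise (4) gives $|u_t|\le\zeta\le2|p_{t+1}|$, and it is at most $16h_{t+1}p_{t+1}^2$.

Summing over all coordinates gives $Q_t\le Q_t/2+2N_t+W_t+16W_{t+1}$. Hence $Q_t\le38Z_t$.

**Step 3: the momentum term.** In a stable coordinate,
$$|g_t-m_t||p_t|\le b_j\sqrt{G_tY_t}\,|p_t|\le b_jY_t+h_tp_t^2.$$
In an unstable one, $|g_t-m_t||p_t|\le h_t(|p_t|+|u_t|)|p_t|$. Therefore
$$\langle g_t-m_t,p_t\rangle\le Y_t+2W_t+N_t.$$
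To bound $Y_t$, use $g_t-m_t=\beta_1(g_{t-1}-m_{t-1})+\beta_1(g_t-g_{t-1})$. With (6) and convexity of the square, this yields
$$G_tY_t\le\beta_1G_{t-1}Y_{t-1}+\frac{2G_{t-1}Q_{t-1}}{1-\beta_1}.$$
Since $\beta_1e^\zeta\le\beta_*\theta$, we get $Y_t/Z_t\le\beta_*Y_{t-1}/Z_{t-1}+C$. As $Y_0\le Z_0$, it follows that $Y_t\le CZ_t$. ∎

By (1), there is $\varphi_*\in(0,\pi/2)$ with $\sin\varphi_*=s/\zeta$ and $\cos\varphi_*=\sqrt{\beta_2}/\rho$. Define
$$\lambda=\frac\eta\delta\cos^2\varphi_*,\qquad E_t=L_t+\lambda A_{t-1}\quad(t\ge1).$$
Since $\sin^2\varphi_*\le\delta\le1/4$, we have $\eta\le3\eta/(4\delta)\le\lambda\le\eta/\delta$.

**Lemma A.2** (Energy inequality). *For $t\ge1$,*
$$E_{t+1}\le E_t-\gamma s(G_t+\lambda A_{t-1})+CZ_t=\rho E_t+\gamma s(L_t-G_t)+CZ_t.$$

*Proof.* Fix a coordinate. By (4), there is $\varphi\in[0,\pi/2]$ with
$$\sin\varphi=|p_t|/\zeta=\sqrt\delta|g_t|/a_t,\qquad\cos\varphi=\sqrt{\beta_2}\,a_{t-1}/a_t.$$
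Substitution gives
$$\begin{aligned}g_tp_t-s|g_t|-\lambda(a_t-\rho a_{t-1})&=\frac{\eta a_t}\delta\big(\sin^2\varphi-\sin\varphi\sin\varphi_*-\cos^2\varphi_*+\cos\varphi\cos\varphi_*\big)\\&=\frac{\eta a_t}\delta\cos(\varphi+\varphi_*)\big(1-\cos(\varphi-\varphi_*)\big).\end{aligned}\tag{7}$$
This is nonnegative unless $\varphi+\varphi_*>\pi/2$.

In that case $\cos\varphi<\sin\varphi_*\le1/2$. So $\sqrt\delta|g_t|\ge\sqrt3a_t/2$, whereas $\sqrt\delta|g_{t-1}|\le a_{t-1}\le a_t/\sqrt3$. By (5),
$$a_t/4\le\sqrt\delta\,|g_t-g_{t-1}|\le2\eta b_jG_t.$$
Thus $a_t/\eta\le8h_t$. We also have $\zeta^2\le\frac43p_t^2$. Hence (7) is at least $-(a_t/\eta)\zeta^2\ge-11h_tp_t^2$.

Summing over coordinates and using (3), we get
$$P_t\ge\gamma sG_t+\lambda(A_t-\rho A_{t-1})-11W_t.$$
Inserting this into Lemma A.1 proves the claim. ∎

### A.3 Convergence of the Risk

For $t\ge1$, let $\nu_{t,j}=\log\big(v_{t,j}/(\beta_2v_{t-1,j})\big)\ge0$. For $T\ge1$, define
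$$V_T=\max_j\sum_{t=1}^{T-1}\nu_{t,j},\qquad X_T=\log\frac{E_T}{\rho^T},\qquad\nu_*=\log\frac{\rho^2}{\beta_2}=-\log\Big(1-\frac{s^2}{\zeta^2}\Big).$$
Since $s^2/\zeta^2\le1/4$, we have $s^2\le\zeta^2\nu_*\le2s^2$. The sum in $V_T$ telescopes, and $a_{T-1,j}\le E_T/\eta$. Therefore
$$V_T\le\nu_*T+2X_T+2\log(1/\eta)+C_0.\tag{8}$$

**Lemma A.3** (Total oscillation). *There are numbers $0\le\bar D_t\le C\zeta^2$ such that*
$$Z_t\le CG_t\bar D_t+C_0\theta^t,\qquad\sum_{t=1}^{T-1}\bar D_t\le C\zeta^2(2+V_T).$$
*Moreover, $\sum_{t\ge1}\theta^t/E_t\le C_0$.*

*Proof.* Let $D_k=\sum_jb_jp_{k,j}^2\le\zeta^2$, and set
$$\bar D_t=\sum_{k=0}^{t+1}(\theta e^\zeta)^{t-k}D_k.$$
Here $\theta\le\theta e^\zeta\le\beta_*^{5/8}<1$. The bound on $Z_t$ follows from $W_k\le G_kD_k$ and (5).

By (4), $p_{k,j}^2=\zeta^2(1-e^{-\nu_{k,j}})\le\zeta^2\nu_{k,j}$ for $k\ge1$. So $\sum_{k=0}^TD_k\le\zeta^2(2+V_T)$, which gives the bound on $\sum_t\bar D_t$. The last claim follows from $E_t\ge L_t\ge e^{-\zeta t}L_0$. ∎

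**Lemma A.4** (A coarse rate). *For $T\ge1$,*
$$E_T\le C_0e^{-\gamma sT/2},\qquad\sum_{t=1}^{T-1}\bar D_t\le Cs^2T+C_0.$$

*Proof.* The function $\psi(E)=\log E+\chi E$ is increasing and concave. By (3),
$$\psi'(E_t)(G_t+\lambda A_{t-1})\ge1,\qquad\psi'(E_t)G_t\le\kappa.$$
Lemmas A.2 and A.3 therefore give
$$\psi(E_{t+1})\le\psi(E_t)-\gamma s+C\kappa\bar D_t+C_0\theta^t(1+1/E_t).$$
Sum over $1\le t<T$, using $E_1\le C_0$ and $-\log\rho\le\gamma s+s^2$. This gives
$$X_T\le C_0+s^2T+C\kappa\zeta^2V_T.\tag{9}$$
Insert (9) into (8). For small $c$, the coefficient of $V_T$ on the right is at most $1/2$, so
$$V_T\le C\nu_*T+4\log(1/\eta)+C_0.$$
Since $\zeta^2\log(1/\eta)\le1/\delta$, we obtain $\zeta^2V_T\le Cs^2T+C_0$. Lemma A.3 now gives the second claim. By (9), $X_T\le C_0+C\kappa s^2T\le C_0+\gamma sT/2$ for small $c$. This gives the first claim. ∎

### A.4 Boundedness of the Oscillation

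**Lemma A.5** (The second moment dominates the risk). *If $\eta>\delta/\gamma$, then for $T\ge1$,*
$$\frac{L_T}{E_T}\le\frac{C\delta^2}{\eta^2\gamma^2}+C_0\beta_2^{T/6}.$$

*Proof.* Here $\gamma s\ge\delta/4$. By Lemma A.4, there is an integer $1\le t_0\le C_0$ such that $L_t\le1$ for all $t\ge t_0$. For these times, $G_t\ge L_t/2$.

Let $\sigma=\beta_2^{2/3}$. A tilde denotes division by $\sigma^t$, as in $\tilde L_t=L_t/\sigma^t$. We have $1-\sigma\le\delta$ and $\theta/\sigma\le\beta_*^{1/12}<1$. Each $\tilde a_{t,j}$ is nondecreasing in $t$, because $a_t\ge\sqrt{\beta_2}\,a_{t-1}$. Put
$$R=\frac{8\delta}{\eta\gamma^2},\qquad M=\max_{0\le t\le T}\tilde L_t.$$
We claim that
$$M\le8R\tilde A_{T-1}+C_0.\tag{10}$$

**Step 1: progress above a threshold.** For $t\ge t_0$, Cauchy–Schwarz and (3) give
$$P_t\ge\frac{\eta\|g_t\|_1^2}{A_t}\ge\frac{\eta\gamma^2L_t^2}{4A_t}.$$
If $L_t>RA_t$, then $P_t\ge2\delta L_t$, and Lemma A.1 gives
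$$\sigma(\tilde L_{t+1}-\tilde L_t)\le-\tilde P_t/2+C\tilde Z_t.\tag{11}$$

**Step 2: the last excursion.** Let $M$ be attained at time $T'\le T$. If $T'\le t_0$, then $M\le C_0$ by (5), and (10) holds.

Otherwise, let $\tau$ be the smallest integer in $[t_0,T']$ such that $L_t>RA_t$ for all $\tau\le t<T'$. Either $\tau=t_0$ or $L_{\tau-1}\le RA_{\tau-1}$. In both cases, (5) gives
$$\tilde L_\tau\le4R\tilde A_{T-1}+C_0.$$
Sum (11) over $\tau\le t<T'$, using
$$\tilde Z_t\le C_0(\theta/\sigma)^t+\sum_{k=0}^{t+1}(\theta/\sigma)^{t-k}\tilde W_k.$$
For $k\le T'$ we have $\tilde W_k\le\zeta^2M$. So the indices $k<\tau$ and $k=T'$ contribute at most $C\zeta^2M$ in total. For some $C_1$ depending only on $\beta_1$, we obtain
$$\sigma(M-\tilde L_\tau)\le\sum_{k=\tau}^{T'-1}\big(C_1\tilde W_k-\tilde P_k/2\big)+C\zeta^2M+C_0.\tag{12}$$

**Step 3: the contribution of one coordinate.** The term of coordinate $j$ at time $k$ in (12) is
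$$\sigma^{-k}\Big(C_1h_k-\frac{a_k}{2\eta}\Big)p_k^2.$$
It can be positive only if $a_k<2C_1\eta b_jG_k$, and then $\tilde a_k\le2C_1\eta b_jM$. By (4) and $1-x^2\le2(1-x)$, the term is always at most
$$C_1\sigma^{-k}\frac{a_k}\eta p_k^2\le\frac{2C_1\eta}\delta\sigma^{-k}\big(a_k-\sqrt{\beta_2}\,a_{k-1}\big)\le\frac{2C_1\eta}\delta(\tilde a_k-\tilde a_{k-1}).$$
Since $\tilde a_k$ is nondecreasing, the positive terms of coordinate $j$ sum to at most $4C_1^2\zeta^2b_jM$.

Summing over $j$ in (12) gives $M\le\tilde L_\tau+C\zeta^2M+C_0$. For small $c$ we have $C\zeta^2\le1/2$, which proves (10).

It follows that $L_T\le8RA_{T-1}+C_0\sigma^T$. Divide by $E_T\ge\lambda A_{T-1}$, and use $\lambda\ge3\eta/(4\delta)\ge3/4$ and $A_{T-1}\ge\beta_2^{T/2}A_0$. ∎

### A.5 The Effective Stepsize

**Lemma A.6** (The sharp rate). *For $T\ge1$,*
$$X_T\le Cs^2T+C_0,\qquad\frac{V_T}T\le\nu_*\Big(1+\frac{Cs}\gamma+\frac{C_0}{\eta T}\Big).$$

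*Proof.* By (3), $L_t-G_t\le L_t^2\le E_t^2$. Take logarithms in Lemma A.2, and use $\rho\ge1/2$ and Lemma A.3:
$$X_{t+1}-X_t\le2\gamma sE_t+C\frac{L_t}{E_t}\bar D_t+C_0\frac{\theta^t}{E_t}.$$
By Lemmas A.3 and A.4, the first and last terms sum to at most $C_0$.

Let $K=\min\{1,\delta^2/(\eta\gamma)^2\}$. Then $L_t/E_t\le CK+C_0\beta_2^{t/6}$. This is trivial if $\eta\le\delta/\gamma$, and is Lemma A.5 otherwise. Lemma A.4 and $\bar D_t\le C$ now give
$$X_T\le CKs^2T+C_0.$$
This proves the first claim.

By Lemma 3.1, $K\le4\delta s/(\gamma\eta^2)$ in both cases. Hence $Ks^2\le4(s/\gamma)(s^2/\zeta^2)\le4(s/\gamma)\nu_*$. Insert the bound on $X_T$ into (8). The second claim follows from $\log(1/\eta)\le1/\eta$ and $\nu_*\ge s^2/\zeta^2\ge\delta^3/16$. ∎

**Lemma A.7** (Mean squared step). *Let $\varepsilon\ge0$ and suppose that $V_T/T\le(1+\varepsilon)\nu_*$. Then, in every coordinate,*
$$\frac1T\sum_{t<T}u_t^2\le(1+\varepsilon)(1+C\gamma s)\,s^2+\frac{C\zeta^2}T.$$

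*Proof.* Let $r=\beta_1/\beta_2\le\beta_*$. Set $\nu_t=0$ for $t\le0$, and let $\nu_t^{(k)}=\nu_t+\dots+\nu_{t-k+1}$, with $\nu_t^{(0)}=0$. Unroll
$$\delta m_t^2\le\beta_1\delta m_{t-1}^2+(1-\beta_1)(v_t-\beta_2v_{t-1})$$
down to time $0$, and divide by $v_t$. For $k\le t$ we have $v_{t-k}/v_t=\beta_2^{-k}e^{-\nu_t^{(k)}}$. Therefore
$$\begin{aligned}\frac{u_t^2}{\zeta^2}&\le r^t+(1-\beta_1)\sum_{k\ge0}r^k\big(e^{-\nu_t^{(k)}}-e^{-\nu_t^{(k+1)}}\big)\\&=r^t+(1-\beta_1)(1-r)\sum_{k\ge1}r^{k-1}\big(1-e^{-\nu_t^{(k)}}\big).\end{aligned}$$
The average of $\nu_t^{(k)}$ over $0\le t<T$ is at most $kV_T/T$. The function $x\mapsto1-e^{-x}$ is increasing and concave, and vanishes at $0$. So the average of $1-e^{-\nu_t^{(k)}}$ is at most $(1+\varepsilon)(1-e^{-k\nu_*})$. Summing the geometric series gives
$$\frac1T\sum_{t<T}\frac{u_t^2}{\zeta^2}\le\frac CT+(1+\varepsilon)\frac{(1-\beta_1)(1-e^{-\nu_*})}{1-re^{-\nu_*}}=\frac CT+(1+\varepsilon)\frac{s^2}{\zeta^2}\cdot\frac{1-\beta_1}{1-\beta_1/\rho^2}.$$
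Finally, $\beta_1/\rho^2\le r\le\beta_*$ and $\rho^{-2}-1\le C\gamma s$. So the last fraction is at most $1+C\gamma s$. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 4.1

Part (C) follows from Lemmas A.6 and A.7, because $\gamma s\le s/\gamma\le c$ and $\zeta^2/s^2\le C_0$. By Cauchy–Schwarz and $s\le\eta$, it implies
$$\|w_T\|_\infty\le sT+Cs^2T/\gamma+C_0.\tag{13}$$
Since $L_T\le E_T$ and $\log\rho\le-\gamma s$, Lemma A.6 gives
$$\log L_T\le-\gamma sT+Cs^2T+C_0.\tag{14}$$

Let $\mu_T=\min_i\langle z_i,w_T\rangle$. For both losses, $e^{-\mu_T}\le L_Te^{L_T}$. Also $L_T\le C_0$ by Lemma A.4. Hence
$$\gamma\|w_T\|_\infty\ge\mu_T\ge\gamma sT-Cs^2T-C_0.\tag{15}$$
Inequalities (13) and (15) prove (B).

For both losses, $L_T\ge\ell(\gamma\|w_T\|_\infty)\ge\frac12e^{-\gamma\|w_T\|_\infty}$. Together with (13) and (14), this proves (A).

Finally, (13) and (15) give $\gamma\|w_T\|_\infty-\mu_T\le Cs^2T+C_0$. Recall that $s\ge\delta\eta/4$. For small $c$ and $T\ge C_0/\eta$ with $C_0$ large enough, (15) also gives $\|w_T\|_\infty\ge sT/4$. Dividing proves (D). ∎

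### B.2 Proof of Theorem 4.2

Here and in Appendix B.3, we construct $w_t$ for all $t\in\mathbb Z$ and set
$$m_t=(1-\beta_1)\sum_{k\ge0}\beta_1^kg_{t-k},\qquad v_t=\delta\sum_{k\ge0}\beta_2^kg_{t-k}^2.\tag{16}$$
These buffers obey the recursions in (Adam). They also satisfy $\delta m_t^2\le v_t$, by convexity and $\beta_1\le\beta_2$. So we only need to check that the series converge, that $v_t>0$, and that the update of $w_t$ holds.

For $\alpha\in(0,\gamma/2)$, to be chosen, take
$$z_\pm=\big(\gamma-2\alpha,\ \alpha\pm\tfrac14,\ \alpha\mp\tfrac14\big).$$
Assumption 2(A) holds because $\gamma+\frac12\le1$. The vector $\mathbf 1$ has margin $\gamma$. No vector does better, since $\|(z_++z_-)/2\|_1=\gamma$. The risk at $w=(w^{(1)},w^{(2)},w^{(3)})$ is
$$L(w)=2\exp\big(-(\gamma-2\alpha)w^{(1)}-\alpha(w^{(2)}+w^{(3)})\big)\cosh\frac{w^{(2)}-w^{(3)}}4.$$

**Step 1: a period-two pattern.** We look for a trajectory with
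$$L_t=q^{-t}L_0,\qquad w_{t,2}-w_{t,3}=(-1)^t\omega,\qquad\alpha=\tfrac14\tanh(\omega/4),$$
where $1<q<\beta_2^{-1/2}$. Then $-g_t/L_t$ equals $(\gamma-2\alpha,0,2\alpha)$ at even times and $(\gamma-2\alpha,2\alpha,0)$ at odd times. The series (16) converge, and $v_t>0$.

Summing them shows that the first coordinate increases at each step by
$$s_1=\frac{\zeta(1-\beta_1)\sqrt{1-\beta_2q^2}}{1-\beta_1q}.$$
Each other coordinate increases by $s_2$ when its gradient is nonzero, and by $s_3$ when it is zero, where
$$s_2=\frac{\sqrt{1+\beta_2q^2}}{1+\beta_1q}\,s_1,\qquad s_3=\frac{\beta_1}{\sqrt{\beta_2}}\,s_2.$$
The pattern is therefore a trajectory of (Adam) provided that
$$\omega=(s_2-s_3)/2,\qquad\log q=(\gamma-2\alpha)s_1+\alpha(s_2+s_3).\tag{17}$$

**Step 2: solving for $q$.** Use the first equation to define $\omega$, and hence $\alpha$, as continuous functions of $q\in[1,\beta_2^{-1/2}]$. On this interval, $\beta_1q\le\beta_1/\sqrt{\beta_2}\le\beta_*^{3/2}$. It follows that
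$$s_1\le C\eta,\qquad s_1/2\le s_2\le\sqrt2\,s_1,\qquad s_1/C\le\alpha\le Cs_1.$$
In particular, $\alpha<\gamma/2$ for small $c$. The right side of the second equation in (17) is positive at $q=1$ and zero at $q=\beta_2^{-1/2}$. By the intermediate value theorem, there is a solution strictly between these endpoints.

**Step 3: the limiting margin.** We have
$$\frac{s_2+s_3}2\le\frac{s_1}{\sqrt{2\beta_2}}\le\frac56s_1.$$
So $\|w_t\|_\infty=s_1t+O(1)$, while $\langle z_\pm,w_t\rangle=t\log q+O(1)$. By (17),
$$\lim_{t\to\infty}\gamma(w_t)=\frac{\log q}{s_1}\le\gamma-\frac\alpha3.$$
If $q\ge\beta_2^{-1/4}$, then $s_1\ge(\log q)/\gamma\ge\delta/(4\gamma)$. Otherwise $1-\beta_2q^2\ge\delta/2$, and $s_1\ge\eta/\sqrt2$. In both cases $s_1\ge s/4$, so $\alpha\ge s/C$. ∎

### B.3 Proof of Theorem 4.3

The vector $\mathbf 1$ has margin $1/6$, which equals the $\ell_1$-norm of the average sample. So $\gamma=1/6$.

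Let $S$ be the cyclic shift $S(x_1,x_2,x_3)=(x_3,x_1,x_2)$. It permutes the samples. Put $\xi=(1-\beta_1)\eta/\sqrt\delta$, and let $\mathcal K$ be the closed $\ell_\infty$-ball of radius $1/10$ around $(1,-1,-1)$. For $f\in\mathcal K$, define
$$\Delta=-\frac\xi3(f_1+f_2+f_3),\qquad w_0=(0,\ -\xi f_2-\Delta,\ \xi f_1+\Delta),\qquad w_t=S^tw_0-t\Delta\mathbf 1.$$
Then $Sw_0-w_0=\xi f+\Delta\mathbf 1$, so $w_{t+1}-w_t=\xi S^tf$. Also $\xi/5\le\Delta\le\xi/2$.

Let $q=e^{\Delta/6}>1$. Since $\langle z_i,\mathbf 1\rangle=1/6$, we have $L_t=q^tL_0$ and $g_t=q^tS^tg_0$. The series (16) converge, and $v_t>0$ because $g_0\ne0$. The step prescribed by (Adam) is $\xi S^t\Psi(f)$, where
$$\Psi(f)=-\frac{\sum_{k\ge0}(\beta_1/q)^kS^{-k}g_0}{\sqrt{\sum_{k\ge0}(\beta_2/q^2)^kS^{-k}g_0^2}}.$$
It therefore suffices to find a fixed point of the continuous map $\Psi$.

The second and third entries of $w_0$ are at least $2\xi/5$. So $\langle z_i-z_1,w_0\rangle\ge\xi/6$ for $i=2,3$. As $\xi\to\infty$, it follows that $-g_0/L_0\to z_1$ and $q\to\infty$, uniformly on $\mathcal K$. Consequently,
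$$\Psi(f)\to\operatorname{sign}(z_1)=(1,-1,-1),$$
uniformly in $f$, $\beta_1$ and $\beta_2$. Thus $\Psi(\mathcal K)\subseteq\mathcal K$ once $\xi$ exceeds an absolute constant $\xi_0$. Brouwer's theorem gives a fixed point.

The resulting trajectory has $L_t=q^tL_0$, which is (A). It also has $w_t=-t\Delta\mathbf 1+O(1)$, which gives (B). ∎
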